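# EXACT BREGMAN PROJECTION ONTO CLIPPED $\ell_{\infty,1}$ BALLS: OPTIMAL FOR PARTITIONS, FASTER THAN SORTING FOR HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Bregman projection onto the intersection of a box and an $\ell_{\infty,1}$ ball with $d$ coordinates and $k$ groups. For disjoint groups, recent work reduces this projection to one scalar equation by sorting dual breakpoints. We determine the complexity of that reduction. It is $\Theta(d)$ for the Euclidean and smoothed entropic potentials, and $\Theta(d+k\log k)$ for a potential given by an oracle, even with randomization. We also extend the reduction to nested groups of arbitrary depth. There our deterministic algorithm takes $O(d(\log\log d)^2)$ time for the two named potentials and $O(d\log^2d)$ time for every potential.

## 1 INTRODUCTION

A budget on the sum of group-wise maxima concentrates an adversarial perturbation on a few image regions, and a box keeps the perturbed image valid. Anonymous (2026) runs Mirror Descent (MD) over this set. The main result of that paper, its Proposition 3.1, reduces the Bregman projection to a one-dimensional root search. It requires a partition $I_1,\dots,I_k$ of the coordinates. It also forms all dual breakpoints, at a stated cost of $O(d\max_j|I_j|)$, and sorts them.

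We allow any *hierarchy* $\mathcal G$, meaning a family of $k$ distinct nonempty groups, any two of which are nested or disjoint. For weights $w_G>0$, a budget $D>0$ and $l,u\in\mathbb R^d_{\ge0}$, the feasible set is

$$\mathcal C=\{x\in\mathbb R^d:\Omega(x)\le D,\ -l\le x\le u\},\qquad \Omega(x)=\sum_{G\in\mathcal G}w_G\max_{i\in G}|x_i|.\tag{1}$$

A partition with unit weights gives the set of Anonymous (2026). Nested groups are harder because they remain coupled after the budget multiplier is fixed.

Our contributions are the following.

- For every hierarchy, we reduce the projection to one scalar equation in $O(d(\log\log d)^2)$ time, for a class of potentials that includes the Euclidean and entropic ones. Arbitrary potentials and weights cost $O(d\log^2d)$.
- For partitions, the corresponding bounds are $O(d)$ and $O(d+k\log k)$. For groups of general size, linear time was previously known only for the Euclidean projection without a box.
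- We prove a matching randomized lower bound, so both bounds for partitions are optimal.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 lists what remains open. Full proofs are in the appendices.

## 2 RELATED WORK

For the Euclidean projection with disjoint groups and no box, Quattoni et al. (2009) gave an $O(d\log d)$ algorithm, and Sra (2012) used approximate root finding. Condat (2026) recently achieved worst-case linear time. Our algorithm for partitions adapts his two-level breakpoint search. It additionally handles the jumps caused by the box and a budget equation that is no longer piecewise linear. Croce & Hein (2021) treat the Euclidean case with a box and singleton groups.

For hierarchies, the exact methods we know concern the Euclidean *penalized* problem, in which the multiplier is given. Jenatton et al. (2011) solve it in time proportional to $d$ times the depth. Hochbaum & Hong (1995) solve the related tree allocation problem in $O(d\log d)$ time, and Liu et al. (2011) study the related projection onto a max-heap. Mairal et al. (2011) handle arbitrary overlaps by network flows. Bisection around these methods approximates the projection. We know of no earlier exact near-linear algorithm for the hierarchical ball, even in the Euclidean case without a box.

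We borrow several tools: level-set decompositions (Hochbaum, 2001; Chambolle & Darbon, 2009), balanced evaluation of trees (Brent, 1974), and parametric search (Megiddo, 1983; Cole, 1987). The idea of making tests cheaper as the search proceeds is Frederickson's; see Frederickson & Zhou (2017), and also Fernández-Baca & Slutzki (1997) and Carlson & Eppstein (2006). In our problem every node has an unknown of its own besides the shared multiplier, so a compressed part of the tree must retain two whole functions. Oracle lower bounds for resource allocation go back to Frederickson & Johnson (1982) and Hochbaum (1994).

## 3 ALGORITHMIC FRAMEWORK

After an unconstrained mirror step has produced $z$, MD must solve

$$\min_{x\in\mathcal C}\ \sum_{i=1}^d\big(\phi(x_i)-\phi'(z_i)x_i\big).\tag{2}$$

### 3.1 Exact Bregman Projection

We keep the assumption of Anonymous (2026) and make explicit the differentiability used in (2).

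**Assumption 1.** *The function $\phi:\mathbb R\to\mathbb R$ is even, differentiable and strictly convex, and $\phi(0)=0$.*

Let $c_i=u_i$ if $z_i\ge0$, and $c_i=l_i$ otherwise. Put

$$a_i=\min\{|z_i|,c_i\},\qquad y_i=\phi'(|z_i|),\qquad b_i=\phi'(a_i),\qquad M=\max_i b_i,$$

and let $\psi=(\phi')^{-1}$. Clipping $x_i$ to the segment between $0$ and $z_i$ preserves feasibility and does not increase (2). We may therefore work on $0\le x\le a$ and restore the signs of $z$ at the end. For $\lambda\ge0$ define

$$x(\lambda)=\arg\min_{0\le x\le a}\mathcal L_\lambda(x),\qquad \mathcal L_\lambda(x)=\sum_i\big(\phi(x_i)-y_ix_i\big)+\lambda\Omega(x).$$

The *levels* are $s_i(\lambda)=\phi'(x_i(\lambda))$ and $s_G=\max_{i\in G}s_i$. If $\Omega(a)\le D$, the solution is $a$, and we exclude this case from now on. Otherwise the solution is $x(\lambda)$ for any root of

$$B(\lambda):=\sum_{G\in\mathcal G}w_G\,\psi(s_G(\lambda))=D.\tag{3}$$

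An **exact reduction** outputs either the projection itself, or an open interval containing a root of (3) together with affine formulas for all levels on that interval. What remains is one explicit scalar equation, as in Anonymous (2026). For the Euclidean potential this equation is linear.

Real arithmetic, comparisons, and evaluations of $\phi'$ and $\psi$ have unit cost. The hierarchy is given as a forest, which has size $O(d)$.

We say that $\phi$ has **finite rank** if the restriction of $\psi$ to nonnegative arguments extends to a function on $\mathbb R$ with

$$\psi(s+t)=\sum_{j=1}^{O(1)}f_j(s)g_j(t),\tag{4}$$

where $f_j,g_j$ can be evaluated at unit cost. Examples are:

- the Euclidean potential, with $\psi(s)=s$;
- the smoothed entropy $(|x|+\gamma)\ln(1+|x|/\gamma)-|x|$ used by Anonymous (2026), with $\psi(s)=\gamma(e^s-1)$;
- the hypentropy of Ghai et al. (2020), with $\psi(s)=\gamma\sinh s$.

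**Theorem 3.1.** *Under Assumption 1, an exact reduction of (2) can be computed deterministically within the following worst-case times.*

| Groups | Finite rank, unit weights | Any potential, any weights |
|---|---|---|
| Partition | $O(d)$ | $O(d+k\log k)$ |
| Hierarchy of any depth | $O(d(\log\log d)^2)$ | $O(d\log^2d)$ |

*For $\phi(x)=x^2/2$, the finite-rank bounds hold for all weights and include computing the projection itself.*

**PROOF SKETCH**

Build a binary tree $T$ with $n=2d-1$ nodes whose leaves are the coordinates, so that every group is the leaf set of a node. That node has the weight of its group, and all other nodes have weight zero. For $s\in[0,M)$ define the *gains*

$$h_i(s)=(y_i-s)\mathbf 1[s<b_i]-\lambda w_i\ \text{ at leaves},\qquad h_v(s)=-\lambda w_v\ \text{ elsewhere}.$$

For a nonincreasing right-continuous $F$ on $[0,M)$, let $\zeta(F)$ be the first $s$ with $F(s)\le0$, or $M$ if there is none. Thus $F(s)>0$ if and only if $s<\zeta(F)$. Set

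$$H_v=\Big(h_v+\sum_{v'\text{ child of }v}H_{v'}\Big)_+,\qquad s_v=\min\{\zeta(H_{v'}):v'=v\text{ or }v'\text{ is an ancestor of }v\}.\tag{5}$$

**Lemma 3.2.** *At coordinates and groups, the numbers in (5) are the levels. The function $B$ is continuous and nonincreasing, $B(0)=\Omega(a)$, and $B(\Lambda)=0$ for $\Lambda=\sum_iy_i/\min_Gw_G$. Every root of (3) gives the projection.*

A *test* evaluates $B$ at one point and so narrows the interval containing the roots. We show that a connected part of $T$ with at most one edge leaving it downward can be replaced by two nodes. Algorithm 1 uses a few expensive tests to find such replacements, which then make later tests cheaper.

**Algorithm 1** (hierarchy, finite rank)

1. Cut $T$ into pieces of at most $r=\lceil\log^{15}n\rceil$ nodes. Cut these into subpieces of at most $\rho=\lceil\log^4r\rceil$ nodes.
2. Compress almost all subpieces, and order their breakpoints within each piece. This takes $O(\log r)$ tests of cost $O(n\log r)$.
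3. Compress almost all pieces, using $O(\log^2r)$ tests of cost $O(n)$.
4. Solve the compressed tree, using $O(\log^5n)$ tests of cost $O(n/\log^5n)$.
5. Recover all levels and return (3).

### 3.2 Optimality and the Final Root Search

Call coordinate $i$ *saturated* if the projection has $|x_i|=a_i$. An exact reduction identifies these coordinates. Indeed, an affine function $s_i\le b_i$ that reaches $b_i$ inside an open interval is constant there.

**Theorem 3.3.** *Fix any partition into $k$ groups with unit weights. There are $z,l,u,D$ for which every randomized algorithm that finds the saturated coordinates with probability at least $1/2$ needs $\Omega(k\log k)$ oracle calls on some potential. This holds even if the oracle evaluates $\phi,\phi',\phi^*$ and $\psi$, and $\phi$ is promised to be smooth with $2/3\le\phi''\le2$.*

Writing the output costs $\Omega(d)$, so both bounds for partitions are optimal.

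In the finite-rank cases, our algorithms also make the final root search cheap. One bisection step on (3) then costs $O(\sqrt d)$ for partitions and $O(d/\log^5d)$ for hierarchies.

### 3.3 Application to Multiscale Attacks

For an image $\xi\in[0,1]^d$, take $l=\xi$ and $u=1-\xi$. The groups may be pixels, superpixels and nested unions of superpixels, all charged to one budget. Theorem 3.1 then gives the exact MD projection for this threat model, with no relaxation.

## 4 CONCLUSION

The complexity of the exact reduction is now settled for partitions. For hierarchies two gaps remain: a factor $(\log\log d)^2$ above linear time for finite rank, and a factor $\log d$ above the worst-case lower bound for oracle potentials. The hierarchical algorithms have large constants, and we make no claim about their practical speed. The partition algorithm needs only median selection.

## A OMITTED PROOFS

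We use three standard facts:

- Medians and weighted medians can be found in linear time (Blum et al., 1973).
- There are explicit sorting networks of depth $O(\log^2N)$ on $N$ inputs (Batcher, 1968).
- There are explicit sorting networks of depth $O(\log N)$, called AKS networks (Ajtai et al., 1983). We use them as Cole (1987) does.

A *batch* is a set of comparisons, none of which depends on the outcome of another.

### A.1 Levels

*Proof of Lemma 3.2.* Let $s_v$ be given by (5), and fix $s$. By induction on the tree, $H_{\rm root}(s)$ is the maximum of $\sum_{v\in S}h_v(s)$ over node sets $S$ closed under taking parents. The set $\{v:s<s_v\}$ attains this maximum.

For $0\le x\le a$, let $t_v$ be the largest $x_i$ in the subtree of $v$. Since $t<x_i$ implies $\phi'(t)<b_i$,

$$\mathcal L_\lambda(x)=-\int_0^{\psi(M)}\sum_{v:\,t<t_v}h_v(\phi'(t))\,dt\ \ge\ -\int_0^{\psi(M)}H_{\rm root}(\phi'(t))\,dt.$$

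Take $x_i=\psi(s_i)$. This point lies in the box, because $H_i(s)=0$ for $s\ge b_i$. At an internal node, $H_v(s)>0$ forces $H_{v'}(s)>0$ for some child $v'$. Hence $s_v$ is the larger of its children's levels, and $t_v=\psi(s_v)$ for all $v$. Equality holds above, so $x=x(\lambda)$.

The minimizer is unique and the box is compact, so $x(\lambda)$ and $B$ are continuous. Adding the optimality inequalities for $\lambda<\lambda'$ gives $B(\lambda)\ge B(\lambda')$. Clearly $x(0)=a$. At $\lambda=\Lambda$, every node with $w_v>0$ has $H_v\le(\sum_iy_i-\Lambda w_v)_+=0$.

Finally, suppose $B(\lambda)=D$. The objective of any feasible $x$ in $[0,a]$ is at least $\mathcal L_\lambda(x)-\lambda D\ge\mathcal L_\lambda(x(\lambda))-\lambda D$, which is the objective of $x(\lambda)$. □

### A.2 Labels

A *tree system* is a rooted tree with at most two children per node and a nonincreasing right-continuous gain $h_v$ on $[0,M)$ at each node. Its levels are defined by (5). All gains that we use are piecewise of the form $Y-ms-W\lambda$, with constants $Y,m,W$. A *table* lists the breakpoints of such a function in order, together with these constants.

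A *context* is a forest of such nodes with one extra leaf, the *hole*, which may itself be a root. Fix $s$, give the hole a value $H=X\ge0$, and evaluate the recursion (5) for $H$. The *output* is the sum of $H$ over the roots. A node or the hole is *on* if $H>0$ there and at all its ancestors in the context.

Given labels $0\le\beta_v\le\alpha_v\le M$ on the nodes of a context, put

$$A(s)=\sum_vh_v(s)\mathbf 1[s<\beta_v],\qquad Q(s)=-\sum_vh_v(s)\mathbf 1[\beta_v\le s<\alpha_v].\tag{6}$$

Both functions are right-continuous. The labels are *valid* if $A$ is nonnegative and nonincreasing, $Q$ is nonnegative and nondecreasing, and the following hold for all $s$ and $X$.

- **(V1)** The output is $A+(X-Q)_+$.
- **(V2)** The hole is on if and only if $X>Q$.
- **(V3)** A node $v$ is on if and only if $s<\beta_v$, or both $s<\alpha_v$ and $X>Q$.

**Lemma A.1.** *The following operations produce valid labels from valid labels.*

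1. *A single node $v$ with the hole as its child gets $\beta_v=\zeta(h_v)$ and $\alpha_v=M$.*
2. *Closing a context deletes its hole and adds a new hole as a separate root. Set $\alpha_v\leftarrow\beta_v$ for all $v$.*
3. *The composition $C_1\circ C_2$ substitutes $C_2$ for the hole of $C_1$. Let $\tau=\zeta(A_2-Q_1)$, keep every $\alpha_v$, and set*
$$\beta_v\leftarrow\max\{\beta_v,\min\{\alpha_v,\tau\}\}\ \ (v\in C_1),\qquad \beta_v\leftarrow\min\{\beta_v,\tau\}\ \ (v\in C_2).$$

*Proof.* Write $F_-=(-F)_+$. For $X\ge0$,

$$(F+X)_+=F_++(X-F_-)_+.\tag{7}$$

In case 1 we have $A=(h_v)_+$ and $Q=(h_v)_-$, and (V1)–(V3) follow from (7). In case 2 the new $Q$ is zero, and the nodes behave as they previously did for $X=0$.

In case 3, the function $F=A_2-Q_1$ is nonincreasing and right-continuous. Substituting the new labels into (6) gives

$$A=A_1+F\,\mathbf 1[s<\tau]=A_1+F_+,\qquad Q=Q_2-F\,\mathbf 1[s\ge\tau]=Q_2+F_-.$$

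These functions have the required signs and monotonicity. The output is $A_1+(F+(X-Q_2)_+)_+$, which equals $A+(X-Q)_+$ by (7).

The old hole of $C_1$ is on exactly when $F+(X-Q_2)_+>0$, that is, when $s<\tau$ or $X>Q$. A node or the hole of $C_2$ is on in the composition exactly when it is on in $C_2$ and the old hole is on. In terms of the old labels, there are three cases.

- If $X>Q$, both holes are on, and any node $v$ is on if and only if $s<\alpha_v$.
- If $X\le Q$ and $s<\tau$, then $Q=Q_2$, so only the hole of $C_1$ is on. The condition for $v$ is $s<\alpha_v$ in $C_1$ and $s<\beta_v$ in $C_2$.
- If $X\le Q$ and $s\ge\tau$, nothing in $C_2$ is on. The condition in $C_1$ is $s<\beta_v$.

Together these give (V2) and (V3) for the new labels. □

A *piece* is a connected set of tree nodes with at most one outside node directly below it. That node is its hole. A piece without such a node is treated as a closed context. By (V3), the labels $\beta_v$ of the whole tree are its levels.

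**Lemma A.2.** *(i) A piece with $m\ge2$ nodes can be assembled by $O(\log m)$ stages of the operations in Lemma A.1, each stage acting on disjoint node sets. The schedule takes $O(m\log m)$ time to find.*

*(ii) Given a tree with $m$ nodes and $r\ge1$, we can mark $O(1+m/r)$ nodes in $O(m)$ time, including any one prescribed node, so that the unmarked components are $O(1+m/r)$ pieces of at most $r$ nodes each.*

*Proof.* (i) Choose the deepest node $v$ whose subtree in the piece has more than $m/2$ nodes. If there is a hole, choose only among its ancestors. The piece is $C_0\circ\{v\}\circ C_1\circ C_2$, closed at the end if it has no hole. Here $C_0$ is the part outside the subtree of $v$, and $C_1,C_2$ are the two branches below $v$, with any hole in $C_2$. An empty part is a bare hole.

Every part has at most $m/2$ nodes, except possibly $C_1$ when the piece has a hole. Since $C_1$ has no hole, two rounds of recursion halve all sizes.

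(ii) Working upward, mark a node and cut off its remaining subtree whenever that subtree has more than $r$ nodes. This makes at most $m/r$ marks. Add the prescribed node, and then all lowest common ancestors of marked nodes, which at most doubles the count. An unmarked component cannot have two marked nodes directly below it, since it would contain their lowest common ancestor. Each component contains the root or a child of a marked node, which bounds their number. □

**Lemma A.3.** *(i) For a given $\lambda$, the labels of a piece of $T$ with $m\ge2$ nodes, and the tables of its functions $A$ and $Q$, can be computed in $O(m\log m)$ time.*

*(ii) If a tree system has $K$ nodes and tables of total size $N$, its levels can be computed in $O(K\log^4N)$ time using $O(\log^4N)$ batches.*

*Proof.* Follow the schedule of Lemma A.2(i). The only nontrivial operation is finding $\zeta(F)$, where $F$ is a sum of $m'$ gains, each restricted to an interval. If $F(0)\le0$, return $0$. Otherwise maintain an interval $[e,e']$, initially $[0,M]$, with $F(e)>0$ and with $F(e')\le0$ or $e'=M$. Once no breakpoint lies strictly inside it, $F$ is affine on $[e,e')$ and $\zeta(F)$ is immediate.

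(i) Evaluate $F$ at the median interior breakpoint and move an endpoint there. Merge all terms without an interior breakpoint into one affine function. The number of interior breakpoints halves in each round, so the total cost is $O(m')$, as in Brucker (1984). Each stage therefore costs $O(m)$. A final sort and prefix sums give the tables.

(ii) The breakpoints lie in $O(m')$ sorted arrays, counting each label as an array of length one. In each array, find the interior entries by binary search and take their median. Sort these medians with Batcher's network, and take their median weighted by the numbers of interior entries. Evaluate $F$ there by binary searches, and move an endpoint there.

This removes at least a quarter of the interior entries. So $O(\log N)$ rounds suffice, each with $O(\log^2N)$ batches and $O(m'\log^2N)$ time. The operations of one stage run side by side, and there are $O(\log N)$ stages. □

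### A.3 Compression

To *compress* a piece, replace it by an upper node with gain $A$ and, as its child, a lower node with gain $-Q$. The hole, if any, becomes the child of the lower node.

**Lemma A.4.** *Compress any of the pieces from Lemma A.2(ii). All retained nodes keep their levels. If the upper and lower nodes of a piece have levels $p\ge q$, then each original node $v$ of that piece has level*

$$s_v=\max\{\min\{\beta_v,p\},\min\{\alpha_v,q\}\}.\tag{8}$$

*Consequently, with $R_\beta(t)=\sum_vw_v\psi(\min\{\beta_v,t\})$ and $R_\alpha$ defined likewise, the piece contributes*

$$R_\beta(p)+R_\alpha(q)-R_\beta(q)\tag{9}$$

*to $B$.*

*Proof.* By (V1), $H$ is unchanged at retained nodes. By (V2), a hole is on exactly when it and both new nodes have positive $H$. Induction from the root shows that retained nodes keep their levels.

Fix $s$. If some ancestor of the piece has $H=0$, then $s<s_v$ and $s<p$ both fail. Otherwise, $s<q$ is equivalent to $X>Q$, where $X$ is the value at the hole. Moreover, $s<\beta_v$ implies that $v$ is on, so the output is positive and $s<p$. Now (V3) gives (8).

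The smaller of the two terms in (8) is $\min\{\beta_v,q\}$, which gives (9). □

### A.4 Computing with an Unknown Multiplier

We maintain an open interval $J$ containing all roots of (3), initially $(0,\Lambda)$. A test at $\lambda\in J$ either finds $B(\lambda)=D$ or makes $\lambda$ an endpoint of $J$. In the first case we compute $x(\lambda)$ and stop.

The computations above can be carried out on affine functions of $\lambda$. Indeed, evaluating $Y-ms-W\lambda$ at an affine $s$, or solving for its zero in $s$, again gives an affine function.

A comparison is *settled* if its outcome is constant on $J$. An unsettled comparison has exactly one critical value in $J$. A test at a weighted median of the critical values settles at least half of the unsettled weight. In particular, a batch of $N$ comparisons can be settled with $O(\log N)$ tests and $O(N)$ further time. The next lemma is Cole's argument, stopped early.

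**Lemma A.5.** *Consider comparator networks of depth at most $\Delta$ with $N$ affine inputs in total, and let $0<\delta<1$. All but at most $\delta N$ of the networks can be evaluated throughout $J$ in $O(\Delta+\log(1/\delta))$ rounds. Each round uses at most one test and $O(N)$ further time.*

*Proof.* A comparator is *ready* if its inputs are known and it has not been executed. Ready comparators use disjoint wires. Give a ready comparator in layer $j$ the weight $4^{-j}$.

In each round, settle and execute at least half of the ready weight. An executed comparator makes at most two others ready, and their total weight is at most half its own. Hence the ready weight shrinks by a factor $3/4$ per round. After $t$ rounds, at most $N4^\Delta(3/4)^t$ comparators are ready. Every unfinished network contains a ready comparator. □

A piece of $T$ is *resolved* if we know affine formulas for its labels on $J$, and an ordering of its labels and its numbers $b_i$ that is sorted throughout $J$. Its tables are then valid on all of $J$. We evaluate a table entry at a particular $\lambda$ only when it is accessed.

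**Lemma A.6.** *Given disjoint pieces of $T$ with at most $r\ge2$ nodes each, all but at most $n/r^2$ of them can be resolved with $O(\log^2r)$ tests and $O(n\log^2r)$ further time.*

*Proof.* Run the schedules of Lemma A.2(i) side by side. To find $\zeta(F)$, sort the breakpoints of $F$ with an AKS network and obtain its affine formulas by prefix sums. One batch identifies the nonempty intervals between consecutive breakpoints, and the signs of each formula at both ends of its interval. This determines $\zeta(F)$. Forming the terms and updating the labels take $O(1)$ more batches. A last sort gives the tables.

In total there are $O(\log r)$ steps. Each consists of networks of depth $O(\log r)$ with $O(n)$ inputs altogether, a batch being the case of depth one. Apply Lemma A.5 to each step with $\delta=r^{-c}$. Abandon a piece as soon as one of its networks is left unfinished. At most $O(nr^{-c}\log r)$ pieces are abandoned, and this is at most $n/r^2$ for a large enough constant $c$. □

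**Lemma A.7.** *Suppose that $\phi$ has finite rank and the groups have unit weights, or that $\phi$ is Euclidean. For a resolved piece with at most $r$ nodes, $O(r\log r)$ preprocessing allows (9) to be evaluated in $O(r^{2/3})$ time for any $\lambda\in J$ and any $p,q$.*

*Proof.* We describe $R_\beta$; the treatment of $R_\alpha$ is the same. After a binary search for $t$, the value $R_\beta(t)$ is a prefix sum of the terms $w_v\psi(\beta_v(\lambda))$, plus $\psi(t)$ times a stored sum of weights. In the Euclidean case each prefix sum is affine in $\lambda$, and we store them all.

For unit weights, we first bound the number of distinct slopes. By (V1), $A$ is the output for $X=0$, and $A-Q+X$ is the output for a large constant $X$. Hence

$$A=\sum_vh_v\mathbf 1[s<\beta_v]\qquad\text{and}\qquad A-Q=\sum_vh_v\mathbf 1[s<\alpha_v]$$

are continuous in $s$ away from the numbers $b_i$.

Let $t(\lambda)$ be a nonconstant label, and let $S=\{v:\beta_v\equiv t\}$. On some subinterval of $J$, the value $t(\lambda)$ avoids $0$, $M$, every $b_i$, and all labels not identical to $t$. There the jump of $A$ at $t(\lambda)$ vanishes, so

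$$0=\sum_{v\in S}h_v(t(\lambda))=Y-m\,t(\lambda)-W\lambda,$$

where $m$ and $W=\sum_{v\in S}w_v$ are integers in $[0,|S|]$. If $W>0$, then $m>0$ and $t$ has slope $-W/m$.

The classes $S$ are disjoint. Those with $|S|\le r^{1/3}$ yield at most $r^{2/3}$ such fractions, and there are at most $r^{2/3}$ larger classes. So the labels $\beta_v$ of weighted nodes have $O(r^{2/3})$ distinct slopes. The same argument with $A-Q$ applies to the labels $\alpha_v$.

By (4), terms with a common slope $\eta$ combine as

$$\sum_vw_v\psi(\kappa_v+\eta\lambda)=\sum_j\Big(\sum_vw_vf_j(\kappa_v)\Big)g_j(\eta\lambda).\tag{10}$$

Sort the slopes. Store the coefficients in (10) for every prefix whose length is a multiple of $\lceil r^{2/3}\rceil$, which takes $O(r)$ time and space. A query evaluates one stored prefix and $O(r^{2/3})$ further terms. □

## B APPLICATION TO BREGMAN PROJECTION

### B.1 Proof of Theorem 3.1 for Hierarchies

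Let $r=\lceil\log^{15}n\rceil$ and $\rho=\lceil\log^4r\rceil$. We may assume $\rho\le r\le n$. Otherwise $n$ is bounded by a constant, and we use Step 3 below with tests from Lemma A.3(i). Cut $T$ into $O(n/r)$ pieces by Lemma A.2(ii).

**Step 1: a test costs $O(n\log r)$.** Given $\lambda$, label and tabulate all pieces by Lemma A.3(i), and compress them. The resulting tree has $O(n/r)$ nodes, so Lemma A.3(ii) gives its levels in $O(n)$ time. Formula (8) then gives all levels, and hence $x(\lambda)$ and $B(\lambda)$. Everything except labeling and tabulating the pieces takes $O(n)$ time.

**Step 2: after $O(n\log^2r)$ preprocessing, a test costs $O(n)$.** Regard each piece together with its hole as a tree. Cut it into subpieces of at most $\rho$ nodes, with the hole marked. Apply Lemma A.6 to all subpieces at once. The abandoned subpieces contain at most $n/\rho$ nodes.

Next, within each piece, sort its numbers $b_i$ together with all labels of its resolved subpieces. Use AKS networks and Lemma A.5 with $\delta=r^{-2}$. This succeeds for all but $O(n/r^2)$ pieces.

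So far we have made $O(\log^2\rho+\log r)=O(\log r)$ tests, each at the cost in Step 1. The total time is $O(n\log^2r)$.

Now let $\lambda\in J$ be given. Pieces whose sort was unfinished are handled as in Step 1, in $O(n)$ total time. In every other piece $C$, compress the resolved subpieces, which leaves $K_C$ nodes. We have $\sum_CK_C=O(n/\rho)$.

By (V3), the labels $\beta_v$ of $C$ are its levels when the hole is a leaf of constant gain $0$. The labels $\alpha_v$ are its levels when that gain is $1+\lambda\sum_{v\in C}w_v$, which exceeds $Q$. If there is no hole, then $\alpha_v=\beta_v$. Two applications of Lemma A.3(ii) and (8) therefore label $C$ in $O(K_C\log^4r+r)$ time.

By (8), each label of $C$ is either an entry of the presorted list or one of $O(K_C)$ new values, and we know which one. Sort the new values and merge them into the list. This orders all labels and gives the tables of $C$ in $O(K_C\log r+r)$ time.

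These costs sum to $O(n)$ over all pieces. The test is then completed as in Step 1.

**Step 3: arbitrary potentials.** Apply Lemma A.6 to the whole tree as one piece of size $n$. The number of failures is at most $1/n<1$, so the tree is resolved, and its labels $\beta_v$ are the levels. This takes $O(\log^2n)$ tests of cost $O(n)$, and $O(n\log^2n)$ further time. The bound $O(d\log^2d)$ follows.

**Step 4: finite rank with unit weights, or the Euclidean potential.** In place of Step 3, apply Lemma A.6 to the pieces of size at most $r$. With the tests of Step 2, this costs $O(n\log^2r)$. Preprocess the resolved pieces by Lemma A.7 and compress them. The abandoned pieces contain at most $n/r$ nodes, so the compressed tree has $O(n/r)$ nodes, and its tables are valid throughout $J$.

A test now runs Lemma A.3(ii) on this tree and adds the contributions (9) to those of the retained nodes. Its cost is

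$$O\Big(\frac nr\log^4n+\frac nr\,r^{2/3}\Big)=O\Big(\frac n{\log^5n}\Big).$$

Run Lemma A.3(ii) once more with $\lambda$ unknown, settling every batch completely. There are $O(\log^4n)$ batches, hence $O(\log^5n)$ tests, and the total time is $O(n)$. Finally, settle the two batches of $O(n)$ comparisons in (8), again in $O(n)$ time.

All levels are now affine on $J$. The total time is $O(n\log^2r)=O(d(\log\log d)^2)$. □

### B.2 Proof of Theorem 3.1 for Partitions

Let $F_j(s)=\sum_{i\in I_j}(y_i-s)\mathbf 1[s<b_i]$. By (5), group $j$ has level $\theta_j=\zeta(F_j-\lambda w_j)$, and $s_i=\min\{b_i,\theta_j\}$ for $i\in I_j$. For $b\in[0,M)$,

$$\theta_j(\lambda)>b\iff\lambda<F_j(b)/w_j.\tag{11}$$

Each group keeps an interval $[e_j,e_j']$, initially $[0,M]$, that contains $\theta_j(\lambda)$ for all $\lambda\in J$. An index $i\in I_j$ is *live* if $e_j<b_i<e_j'$. The terms of all other indices are stored as one affine function on $[e_j,e_j')$. In each round, every unfinished group offers one comparison.

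- A group with live indices offers (11) for its median live $b_i$. Once this is settled, an endpoint moves to $b_i$, and at least half of the live indices disappear.
- A group without live indices has $F_j=Y-ms$ on $[e_j,e_j')$, with an integer $0\le m\le|I_j|$. If $m=0$, then $\theta_j=e_j$ and the group is finished. Otherwise $\theta_j$ is $(Y-\lambda w_j)/m$ clipped to $[e_j,e_j']$. The group offers the two clipping comparisons in turn, and is then finished.

In a finished group, $\theta_j$ and all $s_i$ are affine on $J$.

Give group $j$ the weight $N_j$ equal to its number of live indices plus its number of outstanding clipping comparisons, of which there are initially two. Let $N=\sum_jN_j\le3d$. Settling the offered comparison lowers $N_j$ by at least a quarter. One test at a weighted median therefore lowers $N$ by at least an eighth, and there are $O(\log d)$ rounds.

Forming the offers costs $O(N)$. So does evaluating the unfinished groups in a test, by the median search in Lemma A.3(i). These costs form a geometric series with sum $O(d)$.

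It remains to count the cost of the finished groups in each test.

- For an arbitrary potential it is $O(k)$. The total is $O(d+k\log d)=O(d+k\log k)$, since $k\ln(d/k)\le d$.
- For unit weights, every nonzero slope is $-1/m$ with $m\le|I_j|$. Distinct positive integers with sum at most $d$ number at most $\sqrt{2d}$. For finite rank, keep the coefficients of (10) in an array indexed by $m$, with a list of the occupied entries. The cost per test is $O(\sqrt d)$, and the total is $O(d)$.
- For the Euclidean potential with any weights, the finished groups sum to one affine function, and the total is again $O(d)$. □

## C THE LOWER BOUND

*Proof of Theorem 3.3.* We hide the bits of the multiplier in perturbations of $\psi$ at successively smaller scales. Let $k$ be large, and put $L=\lfloor\log_2(k/2)\rfloor$, $N=2^L$ and $\varepsilon=N^{-2}$. For $\sigma\in\{0,1\}^L$ define

$$\lambda^{(t)}=1+\sum_{i\le t}\sigma_i\varepsilon^i\quad(0\le t\le L),\qquad\lambda_\sigma=\lambda^{(L)}.$$

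**The instance.** We use one coordinate from each of $2N$ groups.

- For $j=1,\dots,N$, there is a *carrier* with $z_j=u_j=2j+3$.
- For each $\pi\in\{0,1\}^L$, there is a *marker* with $z_\pi=3$ and $u_\pi=3-\lambda_\pi$.

All other entries of $z$ are $0$, and all other box bounds are $1$. For $0\le\lambda\le2$ let

$$B_0(\lambda)=\sum_{j=1}^N(2j+3-\lambda)+\sum_\pi\min\{u_\pi,3-\lambda\},$$

and set $D=B_0(1)$. None of these data depend on the potential.

**The potential.** Draw $\sigma\in\{0,1\}^L$ and $j_1,\dots,j_L\in\{1,\dots,N\}$ independently and uniformly. Put

$$\Delta_t=B_0(\lambda^{(t-1)})-B_0(\lambda^{(t)})\in[0,2N\varepsilon^t].$$

Fix a smooth function $\chi$ supported in $(-1/4,1/4)$, with $\chi=1$ on $[-1/8,1/8]$ and $\int\chi=0$. Let $\psi$ be the odd function given for $s\ge0$ by

$$\psi(s)=s+\sum_{t=1}^L\Delta_t\,\chi\!\left(\frac{2j_t+3-\lambda^{(t-1)}-s}{\varepsilon^{t-1}}\right).\tag{12}$$

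For large $k$ we have $|\psi'-1|\le2NL\varepsilon\|\chi'\|_\infty\le1/2$. Thus $\phi(x)=\int_0^x\psi^{-1}$ satisfies Assumption 1, is smooth, and has $2/3\le\phi''\le2$.

Term $t$ of (12) is supported in the open interval $U_t$ of radius $\varepsilon^{t-1}/4$ around $2j_t+3-\lambda^{(t-1)}$. This interval lies within $1/2$ of $2j_t+2$. Hence $\psi$ fixes $[0,3]$ and the odd integers, so $y=z$.

At $\lambda_\sigma$, carrier $j$ has the value $\psi(2j+3-\lambda_\sigma)$, and marker $\pi$ has the value $\min\{u_\pi,3-\lambda_\sigma\}$. Since $0\le\lambda_\sigma-\lambda^{(t-1)}\le2\varepsilon^t$, term $t$ adds exactly $\Delta_t$ to carrier $j_t$ and nothing to the others. Therefore

$$B(\lambda_\sigma)=B_0(\lambda_\sigma)+\sum_t\Delta_t=B_0(1)=D.$$

Marker $\pi$ is saturated if and only if $\lambda_\pi\ge\lambda_\sigma$. The numbers $\lambda_\pi$ are distinct, so the saturated set determines $\sigma$.

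**A stronger oracle.** Suppose that $\sigma_1,\dots,\sigma_t$ and $j_1,\dots,j_t$ have been revealed, starting from $t=0$. A *probe* at $s$ misses if $s\notin U_{t'}$ for all $t'>t$. Otherwise it hits the largest index $t'$ with $s\in U_{t'}$, and reveals all $\sigma_i$ and $j_i$ with $i\le t'$.

Let $\psi_t$ be (12) with the sum cut off after $t$ terms. It is known from the revealed data. After a miss at $s$, we have $\psi(s)=\psi_t(s)$. We also have $\phi^*(s)=\int_0^s\psi_t$, because $\int\chi=0$.

By symmetry we may assume that all queries are nonnegative. To answer a query to $\psi$ or $\phi^*$ at $s$, probe $s$ until the probe misses. For a query to $\phi'$ or $\phi$ at $x$, probe $s=\psi_t^{-1}(x)$, recomputing $s$ after each hit. At the first miss, $\phi'(x)=s$ and $\phi(x)=xs-\phi^*(s)$. There are at most $L$ hits in total, so $q$ oracle calls are simulated by at most $q'=q+L$ probes.

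**Counting.** Fix the random choices of the algorithm. For a given $t$, the possible intervals $U_t$ for distinct values of $(j_t,\sigma_1,\dots,\sigma_{t-1})$ are disjoint, because their centers are at least $\varepsilon^{t-1}(1-2\varepsilon)$ apart. So the location of a probe that hits index $t$ determines these values.

Encode an instance on which the algorithm succeeds with $h$ hits by recording:

- the set of times of the hits;
- the set of indices hit, which occur in increasing order;
- the bit $\sigma_t$ for each index hit;
- the value $j_t$ for each of the other $L-h$ indices.

From this record we can replay the run. The replay recovers every $j_t$, and the output gives $\sigma$. The encoding is therefore injective. There are $2^LN^L$ equally likely instances, so the success probability is at most

$$2^{-L}\sum_h\binom{q'}h\binom Lh\Big(\frac2N\Big)^h\le2^{-L}\sum_h\frac{(2q'L/N)^h}{(h!)^2}\le2^{-L}\exp\!\Big(2\sqrt{2q'L/N}\Big).$$

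If $q\le NL/100$ and $N\ge100$, then $q'\le NL/50$, and this bound is at most $(e^{2/5}/2)^L<(3/4)^L<1/2$. Averaging over the algorithm's random choices preserves the bound. Since $N>k/4$, the algorithm needs $\Omega(k\log k)$ oracle calls. □
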